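\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\nb}{\mathrm{nb}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{lem}{Lemma}
\newtheorem{thr}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\title{Collect Once, or Ask Again:\\ Curvature and an Exponential Round Hierarchy\\ for Locally Private Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng, Mou and Wang showed that an $\ell_2$ bound on the data makes high-dimensional linear regression possible under non-interactive Local Differential Privacy (LDP). They asked which assumptions on the data help, and suggested that a quadratic loss has no need of interaction. We study both points for an arbitrary norm. Dimension-free private regression is possible exactly when the space is uniformly curved in the sense of Pisier. One round achieves a polynomial rate exactly when the space is isomorphic to a subquotient of a $\theta$-Hilbertian space. Our main result is that, outside this class, least squares can need any number of rounds. For every $R$ there are norms on $\R^d$ for which $R+1$ rounds reach any constant accuracy with $O(\log d)$ users, while $R$ rounds need $d^{\Omega(1/R)}$ users, even for noiseless labels. No gap larger than exponential is possible. There is also a Banach space in which $\mathrm{poly}(1/\alpha)$ users suffice for error $\alpha$, but every protocol with $o(1/\alpha)$ rounds needs $2^{\Omega(1/\alpha)}$ users.
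\end{abstract}

\section{Introduction}

Under Local Differential Privacy (LDP), people randomize their own records, so they need not trust whoever analyzes them \cite{KLNRS,DJW}. The simplest protocols question everybody at the same time. Each further round of questions means another wait for the whole population. It is therefore important to know which learning tasks can be done in one round, and what further rounds can buy.

Zheng, Mou and Wang \cite{ZMW} took up this question for high-dimensional linear regression. With data in the unit $\ell_2$ ball and weights in the unit $\ell_1$ ball, they obtained excess risk $\tilde O((\log d/n\epsilon^2)^{1/4})$ in one round. For data in the $\ell_\infty$ ball, even sparse mean estimation needs polynomially many users in $d$ \cite{DJW}. Their work leaves two questions.

The first concerns the data. What property of a norm puts it on the side of $\ell_2$ and not of $\ell_\infty$? Their main tool, linear random projection, is Euclidean and does not suggest an answer.

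The second concerns interaction. They explain their result by the intuition that one round is no handicap when the loss is quadratic. Later work has supported this view. Euclidean least squares can be solved efficiently in one round \cite{STU}, and it is the standard contrast to the convex losses that do need interaction \cite{DF}. Indeed the square loss depends only on two moments of the data, and one round can measure both. But measuring them takes $\mathrm{poly}(d)$ users. Is one round still enough when only $\mathrm{polylog}(d)$ users are available?

We consider data in the unit ball of any normed space and weights in the dual ball. The data distribution is arbitrary, and the learner may output any predictor.

\medskip\noindent{\bf Our Contributions:} We answer the first question by a geometric characterization, and the second in the negative.

{\bf (1) The Norms That Allow Private Learning:} One-round learning is governed by Pisier's modulus of curvature $\Delta_X$, which arose from the study of expander graphs \cite{Pisier}. The minimax error for a linear functional of the mean, named after collection, is $\Theta(\Delta_X(1/\sqrt{n\epsilon^2}))$ with absolute constants (Theorem~\ref{mean}). Regression is possible with dimension-free sample size if and only if $\Delta_X(t)\to0$. This condition is the same for one round, for many rounds, and for a trusted curator with pure privacy. One round gives a polynomial rate if and only if the space is, up to subspaces and quotients, a complex interpolation with Hilbert spaces (Theorem~\ref{reg} and Corollary~\ref{char}).

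{\bf (2) Every Round Can Matter for Least Squares:} For each $R$ we construct a norm in which $R+1$ rounds need exponentially fewer users than $R$ rounds. We also construct one in which polynomially many rounds are necessary (Theorem~\ref{main}). In the upper bounds each user sends one bit, and no model is assumed. The lower bounds hold for noiseless linear labels, and allow every user to speak in every round.

It is easy to place a hard learning problem inside a normed space. The difficulty is that the protocol with one more round must then handle the \emph{whole} unit ball and the \emph{whole} dual ball, and shrinking either one enlarges the other. We give a multiscale norm in which everything except the planted problem is approximately Euclidean. The planted problem is built from algebraic geometry codes, so that it can be solved under every distribution, but only one layer per round.

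\medskip\noindent{\bf Other Related Work:} The closest work to (1) is by Edmonds, Nikolov and Ullman \cite{ENU} and Edmonds, Nikolov and Pitassi \cite{ENP}. They characterize one-round query release and agnostic classification by an approximate factorization norm, up to the logarithm of the size of the class. For a dual ball that logarithm is of the order of the dimension. Our one-round lower bounds follow their use of dual witnesses. Our bound for the trusted curator follows the minimax argument of Feldman and Xiao \cite{FX}. Chen, Li, Rakhlin and Simchi-Levi \cite{CLRS} obtained dimension-free private rates in the Euclidean case, and showed that improper learning is necessary there. Andoni, B{\l}asiok and Filtser \cite{ABF} studied the communication cost of the pairing between a norm and its dual.

Exponential gaps between one round and many are known for masked parities \cite{KLNRS}, for halfspaces \cite{DaF,DF}, and for non-quadratic convex losses \cite{DF}. The closest work to (2) is by Joseph, Mao and Roth \cite{JMR}, who separate $R$ from $R+1$ sequential rounds using pointer chasing. We know of no published superpolynomial separation for least squares over a ball and its dual, even between one round and arbitrarily many.

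\section{Preliminaries}

{\bf Some notations:} $X\neq\{0\}$ is a real Banach space, of finite or infinite dimension, with unit ball $B_X$ and dual $X^*$. The letters $c,C$ denote positive absolute constants that may change from line to line. We take $0<\epsilon\le1$ and write $N=n\epsilon^2$. For a distribution $P$, $Pg$ is the mean of $g$. For a matrix $M$, $\norm M_\infty$ is its largest entry in absolute value. The factorization norm $\gamma_2(M)$ is the least $\Gamma$ such that $M_{ij}=\ip{\psi_i}{\varphi_j}$ with $\norm{\psi_i}_2\le\Gamma$ and $\norm{\varphi_j}_2\le1$. Proofs are in the appendix.

\subsection{Local Differential Privacy}

\begin{defn}
In an $R$-round protocol, each of $n$ users holds one record. In each round every user may send a message, whose law depends on her record, public coins, and the messages of earlier rounds. The protocol is $\epsilon$-LDP if, for every value of the public coins, changing one record changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.
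\end{defn}

We work with pure privacy throughout, so our protocols also meet the $(\epsilon,\delta)$ definition used in \cite{ZMW}. They are built from a one-bit form of the Euclidean mechanism of \cite{DJW}.

\begin{algorithm}[h]
\caption{One-Bit Vector mechanism}\label{bit}
\begin{algorithmic}[1]
\REQUIRE A vector $u$ with $\norm u_2\le1$, and a fresh public standard Gaussian vector $G$
\STATE The user sends $b\in\{\pm1\}$ with mean $\frac\epsilon3\norm u_2\,\sgn\ip Gu$.
\STATE The server sets $Z=bG/c_\epsilon$, where $c_\epsilon=\frac\epsilon3\sqrt{2/\pi}$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{bitlem}
Algorithm~\ref{bit} is $\epsilon$-LDP and $\E Z=u$. If users hold i.i.d.\ copies of $u$, then $O(\gamma^{-2}\epsilon^{-2}\log(2k/\beta))$ of them suffice to estimate $\ip\psi{\E u}$ within $\gamma$ for $k$ given unit vectors $\psi$, with probability $1-\beta$.
\end{lem}

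The lower bounds use a variant of the information inequalities of \cite{DJW,ENU}.

\begin{lem}\label{info}
Fix a user, a round, and the transcript $\tau$ before that round. Let $Q^\tau P$ be the conditional law of her next message when her record is drawn from $P$. There is a random function $g$ with $|g|\le1$, whose law depends only on the protocol, the user and $\tau$, such that for all $P,P'$,
\[\KL(Q^\tau P\,\|\,Q^\tau P')\le C\epsilon^2\,\E_g(Pg-P'g)^2 .\]
\end{lem}

\subsection{Regression in a Normed Space}

Let $E$ be a known finite-dimensional subspace of $X$. The records $(x,y)$ are i.i.d.\ from an unknown distribution $P$ on $B_E\times[-1,1]$. Write $f_P(x)=\E[y\mid x]$, and let $\norm\cdot_P$ be the $L_2$ norm under the law of $x$. A protocol outputs a predictor $\hat f:B_E\to[-1,1]$. Its \emph{error} is
\[\sup_P\Big[\big(\E\norm{\hat f-f_P}_P^2\big)^{1/2}-\inf_{w\in B_{X^*}}\norm{w-f_P}_P\Big].\]
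Error $\alpha\le1$ implies expected excess square loss at most $3\alpha$. Conversely, expected excess square loss $\alpha^2$ implies error at most $\alpha$.

Let $\cE_R(n)$ be the supremum over $E$ of the minimax error of $R$-round $\epsilon$-LDP protocols. Define $\cE_{\rm cen}(n)$ in the same way for $\epsilon$-differentially private algorithms that see all the records. Then $\cE_{\rm cen}\le\cE_R\le\cE_1$. Let $n_R(\alpha)$ be the least $n$ with $\cE_R(n)\le\alpha$.

\subsection{Curvature}

\begin{defn}[\cite{Pisier}]
For $0<t\le1$, $\Delta_X(t)$ is the supremum of $\norm{T:L_2(\mu;X)\to L_2(\pi;X)}$. Here $\mu,\pi$ range over probability measures on finite sets. The scalar operator $T$ has norm at most $1$ on $L_1$ and on $L_\infty$, and norm at most $t$ on $L_2$. The space is \emph{uniformly curved} if $\Delta_X(t)\to0$ as $t\to0$.
\end{defn}

Always $t\le\Delta_X(t)\le1$. A \emph{$\theta$-Hilbertian} space is an ultraproduct of finite-dimensional spaces, each obtained by complex interpolation from a family of norms on the circle that are Euclidean on a set of measure at least $\theta$. Pisier \cite[Corollary 6.7]{Pisier} proved that $\Delta_X(t)=O(t^a)$ for some $a>0$ if and only if $X$ is isomorphic to a subspace of a quotient of a $\theta$-Hilbertian space for some $\theta>0$. For real $X$ this refers to the complexification, which has the same modulus up to a constant factor.

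\section{Learning in One Round via Curvature}

The modulus has a dual description, essentially the one in \cite[Section 9]{Pisier}. It supplies nonlinear Euclidean features for the upper bounds and hard distributions for the lower bounds.

\begin{lem}\label{dual}
Let $0<t\le1$ and $\Delta=\Delta_X(t)$.
\begin{itemize}
\item[(a)] Let $\kappa$ be the supremum of $\min_{M'}\{\norm{M-M'}_\infty+t\gamma_2(M')\}$ over finite matrices $M_{ij}=\ip{w_i}{x_j}$ with $w_i\in B_{X^*}$ and $x_j\in B_X$. Then $\Delta\le\kappa\le2\Delta$.
\item[(b)] For each finite-dimensional $E\subset X$ there are maps $\varphi$ on $B_E$ and $\psi$ on $B_{X^*}$, with values in a Euclidean space, such that $\norm\varphi_2\le1$, $\norm\psi_2\le2\Delta/t$ and $|\ip wx-\ip{\psi(w)}{\varphi(x)}|\le3\Delta$.
\item[(c)] There are finitely many $w_i\in B_{X^*}$ and $x_j\in B_X$, a probability vector $\pi$ and a matrix $T$ with the following properties. Each row has $\sum_j|T_{ij}|\le1$. Every $g$ has $\norm{Tg}_{L_2(\pi)}\le t\norm g_\infty$. The numbers $\delta_i=\sum_jT_{ij}\ip{w_i}{x_j}$ satisfy $\E_\pi\delta_i\ge\Delta/3$.
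\end{itemize}
\end{lem}

\subsection{Mean Estimation}

Suppose the users hold i.i.d.\ points of $B_E$. The server collects messages in one round, is then given $w\in B_{X^*}$, and must estimate $\ip w{\E x}$. Let $\mathcal M(n)$ be the minimax expected absolute error, for the worst $E$, distribution and $w$.

\begin{thr}\label{mean}
For every $X$ and $N\ge1$, $\;c\,\Delta_X(N^{-1/2})\le\mathcal M(n)\le C\,\Delta_X(N^{-1/2})$.
\end{thr}

\subsection{Linear Regression}

Given Euclidean features, we use two ideas from \cite{ZMW}. The features are projected at random, and the server runs a stochastic gradient method on messages that it has already collected.

\begin{algorithm}[h]
\caption{One-Round Regression on Features}\label{feat}
\begin{algorithmic}[1]
\REQUIRE A map $\varphi$ into a Euclidean unit ball, and a radius $\Gamma\ge1$
\STATE Set $k=\lceil N^{1/3}\rceil$. Draw a public matrix $\Phi$ with $k$ rows and i.i.d.\ $\mathcal N(0,1/k)$ entries.
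\STATE Let $\bar\varphi(x)=\Phi\varphi(x)$ if this has norm at most $2$, and $\bar\varphi(x)=0$ otherwise.
\STATE User $i$ runs Algorithm~\ref{bit} on the matrix $\frac15\bar\varphi(x_i)(\bar\varphi(x_i),y_i)^T$. The server obtains $Z_i$.
\STATE Set $v_1=0$ and $\eta=\epsilon/\sqrt{kn}$. Let $v_{i+1}$ be the projection of $v_i-5\eta Z_i(v_i,-1)$ onto the ball of radius $2\Gamma$.
\STATE Output $\hat f(x)=\ip{\frac1n\sum_{i\le n}v_i}{\bar\varphi(x)}$, clipped to $[-1,1]$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{featlem}
For $N\ge1$ and every $P$, Algorithm~\ref{feat} satisfies
\[\big(\E\norm{\hat f-f_P}_P^2\big)^{1/2}\le\inf_{\norm\psi_2\le\Gamma}\norm{\ip\psi\varphi-f_P}_P+C\Gamma N^{-1/6}.\]
\end{lem}

\begin{thr}\label{reg}
For every $X$, $N\ge1$ and $0<t\le1$,
\[\cE_1(n)\le C\Delta_X(N^{-1/6}),\qquad \cE_1(n)\ge c\,\Delta_X(t)^2-CNt^2,\qquad \cE_{\rm cen}(n)\ge\Delta_X(t)-te^{\epsilon n/2}.\]
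\end{thr}

\begin{cor}\label{char}
Fix $\epsilon$.
\begin{itemize}
\item[(a)] Each of the statements $\cE_1(n)\to0$ and $\cE_{\rm cen}(n)\to0$ is equivalent to $X$ being uniformly curved.
\item[(b)] $n_1(\alpha)$ is polynomially bounded in $1/\alpha$ if and only if $X$ is isomorphic to a subspace of a quotient of a $\theta$-Hilbertian space for some $\theta>0$.
\item[(c)] If $n\ge\epsilon^{-2}$ users achieve error $\alpha\in(0,1]$ with any number of rounds, or with a trusted curator, then $\lceil\epsilon^{-2}\alpha^{-6}e^{3\epsilon n}\rceil$ users achieve error $C\alpha$ in one round.
\end{itemize}
\end{cor}

For example, $L_p$ and the Schatten $p$-classes satisfy (b) when $1<p<\infty$. In these spaces interaction can save only a polynomial factor. At the other extreme, $\ell_1$ and $\ell_\infty$ have $\Delta_X\equiv1$.

\section{Learning in Several Rounds}

We now show that the exponential in Corollary~\ref{char}(c) is necessary, and that the saving can occur at any prescribed round. We first reduce regression in a suitable norm to a search problem. We then construct a search problem that takes $R$ rounds.

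\subsection{A Norm from a Sparse Matrix}

Let $A$ be a finite or countable matrix with rows $I$, columns $J$ and entries in $[-1,1]$. Assume that each row and each column has finite support, and that for some $h\ge1$,
\begin{equation}\label{overlap}
\sum_j|A_{ij}A_{i'j}|\le h\qquad\text{whenever }i\ne i'.
\end{equation}
Let $\norm z_{(k)}$ be the Euclidean norm of the $k$ largest entries of $z$ in absolute value. For $L\in\{1,2,4,\dots\}$ and $a\in\ell_1(J)$, put
\[|a|_L=\max\big\{L^{-1}\norm a_1,\ L^8\norm a_2,\ L\norm{Aa}_{(L^4)}\big\}.\]
Let $X_A$ consist of the vectors $x\in\ell_2(J)$ for which
\[\norm x=\inf\Big\{\Big(\sum_L|a_L|_L^2\Big)^{1/2}:\ x=\sum_La_L\Big\}\]
is finite. The series converge in $\ell_2(J)$. Thus $X_A$ is a quotient of the $\ell_2$-sum of the spaces $(\ell_1(J),|\cdot|_L)$, and so is a Banach space. Combining scales in this way is the method of real interpolation and of \cite{DFJP}.

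The space contains the matrix $A$. Indeed $\norm{e_j}\le|e_j|_1=1$. Also $|(Aa)_i|\le|a|_L/L$ and $\sum_LL^{-2}<4$, so
\begin{equation}\label{contains}
w_i(x):=\tfrac12(Ax)_i\quad\text{satisfies}\quad w_i\in B_{X_A^*}\ \text{ and }\ \ip{w_i}{e_j}=\tfrac12A_{ij}.
\end{equation}
The next lemma says that it contains nothing else that is hard.

\begin{lem}\label{structure}
Let $\lambda\ge2$ be a power of two. There is a number $\Lambda\in[\lambda,4h\lambda^9]$ with the following property. To each $x\in B_{X_A}$ one can assign a Hilbert space vector $\varphi(x)$ and a vector $x^\circ\in\ell_1(J)$. To each $w\in B_{X_A^*}$ one can assign a Hilbert space vector $\psi(w)$ and a vector $b(w)\in\ell_1(I)$. They satisfy $\norm\varphi_2\le\Lambda$, $\norm{x^\circ}_1\le\Lambda$, $\norm\psi_2\le2\Lambda^8$, $\norm b_1\le\Lambda^3$, and
\[\big|\ip wx-\ip{\psi(w)}{\varphi(x)}-\ip{b(w)}{Ax^\circ}\big|\le6/\lambda .\]
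\end{lem}

To make the last term Euclidean too, the server must find the columns and rows on which the data put noticeable mass.

\begin{defn}
Let $\nu$ be a measure on $J$ of mass at most one. A pair $H\subset J$, $\cT\subset I$ is a \emph{$(\xi,S)$-cover} of $\nu$ if $|H|\le S$, each column is in the support of at most $S$ rows of $\cT$, and $\sum_{j\notin H}|A_{ij}|\nu(j)\le\xi$ for all $i\notin\cT$.
\end{defn}

\subsection{A Matrix That Is Uncovered One Layer at a Time}

The building block is a graph in which adjacent vertices are closer than any two vertices on the same side. It comes from the locally dense codes of Dumer, Micciancio and Sudan \cite{DMS}; see also \cite{KM}.

\begin{lem}\label{graph}
For each integer $D\ge2$ there is a $D$-regular bipartite graph with sides $U,V$, where $|U|=|V|$ is a power of two between $D$ and $D^C$, such that:
\begin{itemize}
\item[(a)] the neighborhoods satisfy $|\nb(u)\cap\nb(u')|\le2$ for distinct $u,u'\in U$;
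\item[(b)] for every $\rho\in(0,1)$ there are unit vectors $\phi(z)$, $z\in U\cup V$, with nonnegative inner products, which equal $\rho$ on edges and are at most $\rho^{1.1}$ for distinct vertices on the same side.
\end{itemize}
\end{lem}

Let $m\ge4$ be a power of two, let $1\le R\le m$, and take this graph with $D=m^3$. We define matrices $M^{(0)},\dots,M^{(R)}$, where $M^{(r)}$ has $d_r$ columns. The matrix $M^{(0)}$ has $d_0=D$ columns and $D/m$ rows with disjoint supports. Each row has $m/2$ entries $+1$ and $m/2$ entries $-1$.

The columns of $M^{(r)}$ are $V\times[d_{r-1}/D]$. We call $\{v\}\times[d_{r-1}/D]$ the \emph{cloud} of $v$. For $u\in U$, the clouds of $\nb(u)$ form a set $J_u$ of exactly $d_{r-1}$ columns. We place a copy of $M^{(r-1)}$ on $J_u$ through some bijection of columns, and extend its rows by zero. The rows of all these copies are the rows of $M^{(r)}$. By induction, all columns of $M^{(r)}$ have the same number of nonzero entries, and there are at most $m^{CR}$ rows and columns.

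\begin{lem}\label{matrix}
There is $h=O(R)$ such that the bijections can be chosen to satisfy the following for $1\le r\le R$.
\begin{itemize}
\item[(a)] The support of a row of $M^{(r)}$ shares at most $h$ columns with any other row, and with any cloud.
\item[(b)] Let $i$ be a uniformly random row of $M^{(r)}$, and let $u$ index the copy that contains it. For every function $g$ on the columns with $|g|\le1$,
\[\E\Big(\frac1m\sum_jM^{(r)}_{ij}g_j\Big)^2+\E\Big(\frac1m\sum_j|M^{(r)}_{ij}|g_j-\frac1{|J_u|}\sum_{j\in J_u}g_j\Big)^2\le\frac Cm .\]
\end{itemize}
\end{lem}

Write $M_{m,R}=M^{(R)}$ and $d=d_R$. A row is named by $u_1,\dots,u_R\in U$, outermost first, together with a row of $M^{(0)}$. A \emph{prefix} $\sigma=(u_1,\dots,u_l)$ names a copy of $M^{(R-l)}$. We write $J_\sigma$ for its set of columns.

In the search problem, each user holds an independent sample from $\nu$, or nothing with the remaining probability. Algorithm~\ref{search} extends prefixes by one symbol per round. It keeps a list of \emph{cells} $(\sigma,\Omega)$, with pairwise disjoint sets $\Omega\subset J_\sigma$. All its estimates come from Lemma~\ref{bitlem}, applied to fresh users. Its parameters are
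\[\rho=(\xi/8)^{10},\qquad\zeta=\rho^{1.1}=(\xi/8)^{11},\qquad\zeta'=\frac{\xi\zeta}{12hR}.\]

\begin{algorithm}[h]
\caption{Layered Search}\label{search}
\begin{algorithmic}[1]
\STATE Start with the single cell $(\emptyset,J)$. During round 1, also estimate every $\nu(j)$ within $\zeta'/4$. Let $H$ contain the columns whose estimate is at least $\zeta'/2$.
\FOR{round $l=1,\dots,R$, and all current cells $(\sigma,\Omega)$ in parallel}
\STATE For $v\in V$, let $\mu(v)$ be the $\nu$-mass of the part of $\Omega$ in the cloud of $v$, within the copy $\sigma$.
\STATE Estimate $\mu(V)$, all $\mu(v)$, and all $\sum_v\mu(v)\ip{\phi(u)}{\phi(v)}$, $u\in U$, within $\zeta^2/5$.
\STATE If the estimate of $\mu(V)$ is below $\xi/4$, discard the cell and skip the next three steps.
\STATE Let $W$ contain the $v$ with estimated mass at least $\zeta/2$. By subtraction, estimate $F(u)=\sum_{v\notin W}\mu(v)\ip{\phi(u)}{\phi(v)}$.
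\STATE Let $U'$ contain the $u$ for which the estimate of $F(u)$ is at least $3\zeta$.
\STATE Replace the cell by the cells $((\sigma,u),\Omega_u)$, $u\in U'$. Here $\Omega_u$ is the part of $\Omega$ in the clouds of those $v\in\nb(u)\setminus W$ that have no other neighbor in $U'$.
\ENDFOR
\STATE Output $H$, and the set $\cT$ of all rows that extend a listed prefix.
\end{algorithmic}
\end{algorithm}

The server aborts if the list ever has more than $8/(\xi\zeta)$ cells.

\begin{lem}\label{searchlem}
Let $0<\xi\le1/2$. With $(R/\xi)^C\epsilon^{-2}\log d$ users and $R$ rounds, Algorithm~\ref{search} returns a $(\xi,(R/\xi)^C)$-cover of $\nu$ for $M_{m,R}$ with probability at least $1-\xi$.
\end{lem}

So $R$ rounds locate the relevant rows. They reveal almost nothing about the signs with which those rows enter the labels.

\begin{lem}\label{lower}
Suppose that $x_j\in B_X$ and $w_i\in B_{X^*}$ satisfy $\ip{w_i}{x_j}=\delta\,(M_{m,R})_{ij}$ for some $\delta>0$. Then $n_R(\delta/2)\ge cm/(R\epsilon^2)$. This holds even under the promise that $y=\ip wx$ for some $w\in B_{X^*}$.
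\end{lem}

\subsection{The Round Hierarchy}

The full protocol runs Algorithm~\ref{search}, adds the cover to the features of Lemma~\ref{structure}, and spends one more round on Algorithm~\ref{feat}.

\begin{thr}\label{main}
There are absolute constants $c,C>0$ such that the following hold. The upper bounds are for all $0<\alpha\le1/2$.
\begin{itemize}
\item[(a)] For every $R\ge1$ and infinitely many $d$, there is a norm on $\R^d$ with
\[n_{R+1}(\alpha)\le(R/\alpha)^C\epsilon^{-2}\log d\qquad\text{and}\qquad n_R(1/4)\ge d^{c/R}\epsilon^{-2}.\]
\item[(b)] For every $R\ge1$ there is a Banach space with $n_{R+1}(\alpha)\le(R/\alpha)^C\epsilon^{-2}$, and with $n_R(\alpha)\ge2^{c/\alpha}\epsilon^{-2}$ for all small enough $\alpha$.
\item[(c)] There is a Banach space in which $\alpha^{-C}\epsilon^{-2}$ users achieve error $\alpha$ in at most $\alpha^{-C}$ rounds, while $n_R(\alpha)\ge2^{c/\alpha}\epsilon^{-2}$ for all small enough $\alpha$ and all $R\le c/\alpha$.
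\end{itemize}
In the upper bounds each user sends a single bit. The lower bounds hold for noiseless linear labels.
\end{thr}

By Corollary~\ref{char}, any space as in (b) or (c) must be uniformly curved without having a polynomial modulus (compare \cite[Problem 2.3]{Pisier}). This is why the classical spaces give no such example.

\section{Conclusions}

Curvature is the property of the $\ell_2$ norm that makes dimension-free private regression possible, and it determines the one-round sample complexity up to polynomial changes. A quadratic loss alone does not remove the need for interaction. Any given round can save an exponential number of users, and all rounds together can save no more.

Several things remain open. The separating norms are built for the purpose, the exponent $C$ in Theorem~\ref{main} is large, and we make no claim about running time. The one-round bounds of Theorem~\ref{reg} match only polynomially. Finally, we do not have a geometric description of the spaces in which several rounds give a polynomial rate.

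\appendix
\section{Appendix}

\subsection{Omitted Proofs in Section 2}

\begin{proof}[Proof of Lemma~\ref{bitlem}]
Privacy follows from $(1+\epsilon/3)/(1-\epsilon/3)\le e^\epsilon$. Unbiasedness follows from $\E[G\,\sgn\ip Gu]=\sqrt{2/\pi}\,u/\norm u_2$. Since $|\ip\psi Z|=|\ip\psi G|/c_\epsilon$, the variable $\ip\psi Z$ is sub-Gaussian at scale $C\norm\psi_2/\epsilon$. Average over the users and take a union bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{info}]
We write the proof for discrete messages; in general, use densities. Fix a record $z_0$, and let $q_0$ be the law of the next message under $z_0$. Let $\ell(z)$ be the product of the probabilities of the user's messages in $\tau$ under the record $z$, divided by the same product under $z_0$. Define $\ell_o(z)$ likewise with the next message $o$ included. By privacy both functions take values in $[e^{-\epsilon},e^\epsilon]$. By Bayes' rule, $Q^\tau P(o)=q_0(o)\,P\ell_o/P\ell$. Bounding $\KL$ by the $\chi^2$ divergence gives
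\[\KL\le e^2\,\E_{o\sim q_0}\Big(\frac{P\ell_o}{P\ell}-\frac{P'\ell_o}{P'\ell}\Big)^2\le C\,\E_{o\sim q_0}\big[(P\ell_o-P'\ell_o)^2+(P\ell-P'\ell)^2\big].\]
Let $g$ be $(\ell_o-1)/(2\epsilon)$ with $o\sim q_0$, or $(\ell-1)/(2\epsilon)$, with equal probability.
\end{proof}

The probability of a transcript is a product over users. Hence independent records remain independent given $\tau$, and so do the messages of the next round. The bounds of Lemma~\ref{info} therefore add over users.

\subsection{Omitted Proofs in Section 3}

\begin{proof}[Proof of Lemma~\ref{dual}]
We first show $\Delta\le\kappa$. Let $T$ be admissible in the definition of $\Delta$, so that $\sum_j|T_{ij}|\le1$ and $\sum_i\pi_i|T_{ij}|\le\mu_j$. Its $X$-valued norm is the supremum of $\sum_{ij}\pi_iT_{ij}a_ib_jM_{ij}$, over $M$ as in (a) and unit vectors $a\in L_2(\pi)$, $b\in L_2(\mu)$. By Cauchy--Schwarz, $\sum_{ij}\pi_i|T_{ij}a_ib_j|\le1$, so $M-M'$ contributes at most $\norm{M-M'}_\infty$. The operator $T$ has norm at most $t$ on Hilbert-valued functions, so $M'$ contributes at most $t\gamma_2(M')$. Thus $\Delta\le\kappa$.

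Conversely, fix $M$ and let $K$ be the minimum in (a). By norm duality there is a matrix $Y$ with $\sum|Y_{ij}|\le1$, $\gamma_2^*(Y)\le t$ and $\sum Y_{ij}M_{ij}=K$. The bound on the dual norm means that $Y_{ij}=t\,p_iB_{ij}q_j$, where $\norm p_2,\norm q_2\le1$ and $B$ has spectral norm at most $1$ \cite[Proposition 1.2]{Pisier}. Choose probability vectors with
\[\pi_i\ge\tfrac12\Big(p_i^2+\sum_j|Y_{ij}|\Big),\qquad\mu_j\ge\tfrac12\Big(q_j^2+\sum_i|Y_{ij}|\Big),\]
and discard indices of mass zero. Put $T_{ij}=Y_{ij}/(2\pi_i)$. Then $T$ is a contraction on $L_1$ and on $L_\infty$. Moreover,
\[|\ip f{Tg}_\pi|\le\tfrac t2\norm{(p_if_i)_i}_2\norm{(q_jg_j)_j}_2\le t\norm f_{L_2(\pi)}\norm g_{L_2(\mu)}.\]
So $T$ is admissible, and $\Delta\ge\sum\pi_iT_{ij}M_{ij}=K/2$. This proves (a). Choosing $M$ with $K\ge2\Delta/3$ proves (c).

For (b), take finite $\Delta/2$-nets of $B_E$ and $B_{E^*}$, and extend the functionals by Hahn--Banach. By (a), their matrix is within $2\Delta$ of a matrix with $\gamma_2\le2\Delta/t$. Factor that matrix, and round $x$ and $w|_E$ to the nets.
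\end{proof}

\begin{proof}[Proof of Theorem~\ref{mean}]
Take $t=N^{-1/2}$. For the upper bound, apply Algorithm~\ref{bit} to the features of Lemma~\ref{dual}(b), and average $\ip{\psi(w)}{Z_i}$. The error is at most $3\Delta+C(\Delta/t)N^{-1/2}\le C\Delta$.

For the lower bound, use Lemma~\ref{dual}(c). Given $i$, a sign $s$ and $\beta\in(0,1]$, let $x=s\,\sgn(T_{ij})x_j$ with probability $\beta|T_{ij}|$, and $x=0$ otherwise. Then $\ip{w_i}{\E x}=s\beta\delta_i$. The means of a function $g$ under the two signs differ by $\beta\sum_jT_{ij}(g(x_j)-g(-x_j))$. By Lemma~\ref{info}, the two transcripts have divergence at most $\beta^2k_i$, where $k_i$ does not depend on $\beta$ and $\E_\pi k_i\le CNt^2=C$.

Take $\beta=1/(1+\sqrt{k_i})$. The total variation distance is then at most $1/\sqrt2$. So the worst-case error $\alpha$ of the protocol satisfies $\alpha(1+\sqrt{k_i})\ge c\,\delta_i$. Averaging over $\pi$ gives $\alpha\ge c\Delta$.
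\end{proof}

\begin{proof}[Proof of Lemma~\ref{featlem}]
Fix $\psi$ with $\norm\psi_2\le\Gamma$. Let $\bar\psi=\Phi\psi$ if this has norm at most $2\Gamma$, and $\bar\psi=0$ otherwise. For fixed vectors $a,b$, the variable $\ip{\Phi a}{\Phi b}$ has mean $\ip ab$ and variance at most $2\norm a_2^2\norm b_2^2/k$. By Chebyshev's inequality, each of the two truncations occurs with probability at most $2/(9k)$. Hence, for every $x$,
\[\E_\Phi\big(\ip{\bar\psi}{\bar\varphi(x)}-\ip\psi{\varphi(x)}\big)^2\le3\Gamma^2/k.\]

Condition on $\Phi$. Since $v_i$ is independent of $Z_i$, the vector $5Z_i(v_i,-1)$ is an unbiased gradient of $\frac12\norm{\ip v{\bar\varphi}-f_P}_P^2$ at $v_i$. Its second moment is at most $25k(4\Gamma^2+1)/c_\epsilon^2$. The standard bound for projected stochastic gradient descent shows that the averaged iterate has expected suboptimality at most
\[\frac{2\Gamma^2}{\eta n}+\frac{C\eta k\Gamma^2}{\epsilon^2}\le C\Gamma^2\sqrt{k/N}.\]
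Clipping can only help. Compare with $\bar\psi$, average over $\Phi$, and use the triangle inequality in $L_2$. The additive term is at most $C\Gamma(k^{-1/2}+(k/N)^{1/4})\le C\Gamma N^{-1/6}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{reg}]
\emph{Upper bound.} Combine Lemma~\ref{dual}(b) at $t=N^{-1/6}$ with Lemma~\ref{featlem} for $\Gamma=2\Delta/t$.

\emph{One-round lower bound.} Suppose a protocol has error $\alpha\le1$, and use Lemma~\ref{dual}(c). For a sign $s$, let $P_{i,s}$ produce $(x_j,s\,\sgn T_{ij})$ with probability $|T_{ij}|$, and $(0,0)$ otherwise. The law of $x$ does not depend on $s$. The regression function has the form $sf_i$, with $\norm{f_i}_P\le1$ and $\E[f_i(x)\ip{w_i}x]=\delta_i$. The functional $s\delta_iw_i\in B_{X^*}$ therefore satisfies
\[\norm{s\delta_iw_i-sf_i}_P^2\le\norm{f_i}_P^2-\delta_i^2.\]

Let $p_\pm$ be the laws of the two transcripts, and let $k_i$ be their divergence. We have $P_{i,+}g-P_{i,-}g=\sum_jT_{ij}(g(x_j,1)-g(x_j,-1))$. So Lemma~\ref{info} gives $\E_\pi k_i\le CNt^2$. For uniform $s$, the posterior mean $\bar s$ satisfies
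\[\E\bar s^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le k_i.\]
The Bayes predictor is $\bar sf_i$, so every predictor has mean squared error at least $\norm{f_i}_P^2-k_i$. The error guarantee bounds the same quantity by $\norm{f_i}_P^2-\delta_i^2+3\alpha$. Thus $\delta_i^2\le3\alpha+k_i$. Averaging over $\pi$ gives $\Delta^2/9\le3\alpha+CNt^2$.

\emph{Central lower bound.} Fix $M_{ij}=\ip{w_i}{x_j}$, and an $\epsilon$-private learner with error $\alpha$ on the span of the $x_j$. Let $Q_0$ be the law of $(\hat f(x_j))_j$ on one fixed data set. By group privacy, its law under any data distribution has a density $r\le e^{\epsilon n}$ with respect to $Q_0$. Hence $\norm r_{L_2(Q_0)}\le e^{\epsilon n/2}$, and the mean output lies in the compact convex set
\[\mathcal K=\Big\{\Big(\int\hat f(x_j)\,r\,dQ_0\Big)_j:\ \norm r_{L_2(Q_0)}\le e^{\epsilon n/2}\Big\}.\]
Given $i$ and a signed vector $\nu$ with $\norm\nu_1=1$, run the learner on $x\sim|\nu|$ and $y=\ip{w_i}x$. Its mean output $z\in\mathcal K$ has $\sum_j\nu_j(M_{ij}-z_j)\le\alpha$. By separation, row $i$ of $M$ is within $\alpha$ of $\mathcal K$ in the sup norm. A matrix whose rows lie in $\mathcal K$ has $\gamma_2\le e^{\epsilon n/2}$, because $|\hat f|\le1$. Lemma~\ref{dual}(a) now gives $\Delta\le\alpha+te^{\epsilon n/2}$.
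\end{proof}

\begin{proof}[Proof of Corollary~\ref{char}]
Part (a) follows from the first and third bounds of Theorem~\ref{reg}. By the first bound, and the second with $t=1/N$, the error $\cE_1$ decays polynomially if and only if $\Delta_X$ does. Pisier's theorem then gives (b). For (c), the third bound at $t=\alpha e^{-\epsilon n/2}$ gives $\Delta_X(t)\le2\alpha$. Apply the first bound with $\lceil\epsilon^{-2}t^{-6}\rceil$ users.
\end{proof}

\subsection{Omitted Proofs in Section 4}

\begin{lem}\label{count}
Assume \eqref{overlap}. Let $\nu$ have mass at most one and atoms at most $\xi^2/(2h)$. Then at most $2/\xi$ rows satisfy $\sum_j|A_{ij}|\nu(j)\ge\xi$.
\end{lem}

\begin{proof}
Take any $k$ such rows. Let $F(j)$ be the sum of $|A_{ij}|$ over them, and put $s=\int F\,d\nu\ge k\xi$. Then
\[s^2\le\int F^2\,d\nu\le s+k^2h\cdot\frac{\xi^2}{2h}\le s+\frac{s^2}2.\]
So $s\le2$, and $k\le2/\xi$.
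\end{proof}

\begin{proof}[Proof of Lemma~\ref{structure}]
The idea is to test the part of $x$ at scale $L$ against the description of $w$ at the larger scale $\lambda L$.

For each $x\in B_{X_A}$, fix a decomposition $x=\sum_La_L$ such that $s_L=|a_L|_L$ satisfies $\sum_Ls_L^2\le4$. For $w\in B_{X_A^*}$, let $\omega_L$ be its norm on $(\ell_1(J),|\cdot|_L)$. Since $X_A$ is a quotient of the $\ell_2$-sum, we have $\sum_L\omega_L^2\le1$ and $\ip wx=\sum_L\ip w{a_L}$.

The map $a\mapsto(a,a,Aa)$ embeds $(\ell_1(J),|\cdot|_L)$ isometrically into the $\ell_\infty$-sum of $\ell_1(J)$, $\ell_2(J)$ and $c_0(I)$, equipped with the three norms that define $|\cdot|_L$. By Hahn--Banach, on $\ell_1(J)$ we can write $w=w'_L+w''_L+A^Tb_L$, where
\begin{equation}\label{split}
\norm{w_L'}_\infty\le\omega_L/L,\quad\norm{w_L''}_2\le\omega_LL^8,\quad\norm{b_L}_2\le\omega_LL,\quad\norm{b_L}_1\le\omega_LL^3.
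\end{equation}
The last two bounds use $\norm z_{(L^4)}\le\min\{\norm z_2,L^2\norm z_\infty\}$. Let $L_0$ be the least power of two that is at least $2h\lambda^8$, and put $\Lambda=\lambda L_0$.

\emph{Small scales.} Let $x^\circ=\sum_{L<L_0}a_L$. Then $\norm{x^\circ}_1\le2L_0\le\Lambda$ and $\norm{x^\circ}_2\le3$. Put $b=b_\Lambda$. By \eqref{split} at scale $\Lambda$,
\[\big|\ip w{x^\circ}-\ip{w''_\Lambda}{x^\circ}-\ip b{Ax^\circ}\big|\le2L_0/\Lambda=2/\lambda.\]

\emph{Large scales.} Let $L\ge L_0$. Let $z_L$ be $Aa_L$ with all entries of absolute value at most $s_L\lambda^{-4}L^{-3}$ set to zero. By \eqref{split} at scale $\lambda L$,
\[\big|\ip w{a_L}-\ip{w''_{\lambda L}}{a_L}-\ip{b_{\lambda L}}{z_L}\big|\le\frac{\omega_{\lambda L}}{\lambda L}\,s_LL+\omega_{\lambda L}(\lambda L)^3\,\frac{s_L}{\lambda^4L^3}=\frac{2\omega_{\lambda L}s_L}\lambda.\]
By Cauchy--Schwarz these errors sum to at most $4/\lambda$.

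To bound $z_L$, assume $s_L>0$ and apply Lemma~\ref{count} with $\nu=|a_L|/(s_LL)$ and $\xi=(\lambda L)^{-4}$. The mass of $\nu$ is at most one. Its atoms are at most $L^{-9}$, which is at most $\xi^2/(2h)$ because $L\ge L_0$. So $z_L$ has at most $2\lambda^4L^4$ nonzero entries. Any $L^4$ of them have Euclidean norm at most $s_L/L$. Therefore $\norm{Lz_L}_2^2\le2\lambda^4s_L^2$.

\emph{The features.} Put
\[\varphi(x)=\big(x^\circ,\ (L^8a_L,\,Lz_L)_{L\ge L_0}\big),\qquad\psi(w)=\big(w''_\Lambda,\ (L^{-8}w''_{\lambda L},\,L^{-1}b_{\lambda L})_{L\ge L_0}\big).\]
Then $\norm\varphi_2^2\le9+4+8\lambda^4\le\Lambda^2$ and $\norm\psi_2^2\le\Lambda^{16}+\lambda^{16}+\lambda^2\le4\Lambda^{16}$. The total error is at most $6/\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{graph}]
Let $q=2^{12}$. We use the algebraic geometry codes from the Garcia--Stichtenoth tower \cite{GS}. For each length $\ell=63\cdot64^t$ with $t\ge1$, and each $1\le e\le\ell$, they give a linear code in $\mathbb F_q^\ell$ with distance at least $e$ and dimension at least $\ell-e+1-\ell/63$. Let $U$ be such a code with $e=\lceil0.55\ell\rceil$. It has at most $q^{0.566\ell}$ cosets. The number of words of weight $\ell/2$ is
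\[\binom\ell{\ell/2}(q-1)^{\ell/2}\ge\frac{2^\ell}{\ell+1}(q-1)^{\ell/2}\ge q^{0.58\ell}.\]
So some coset $V\ne U$ contains at least $q^{0.014\ell}$ of them. Take the least admissible $\ell$ with $q^{0.014\ell}>D^3$. Then $D\le|U|\le D^C$.

Choose a set $\Sigma$ of $D$ such words greedily, each time avoiding all sums of three earlier choices, with repetitions allowed. Fewer than $D^3$ words are excluded at any step. In characteristic two, this ensures that different unordered pairs from $\Sigma$ have different sums. Put $\nb(u)=u+\Sigma$. The graph is $D$-regular. A common neighbor of $u\ne u'$ gives a solution of $s+s'=u+u'$ with $s,s'\in\Sigma$, and there are at most two ordered solutions. This proves (a).

For (b), consider the kernel $\rho^{2\,\mathrm{dist}(z,z')/\ell}$, with Hamming distance. It is the product over coordinates $j$ of the positive semidefinite kernels $\beta+(1-\beta)\mathbf 1[z_j=z'_j]$, where $\beta=\rho^{2/\ell}$. So it is the Gram matrix of unit vectors. Edges have distance $\ell/2$, and distinct vertices on one side have distance at least $0.55\ell$.
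\end{proof}

\begin{proof}[Proof of Lemma~\ref{matrix}]
Suppose $M^{(r-1)}$ has been chosen, and write $d'=d_{r-1}\ge m^3$. Choose the bijections for $u\in U$ independently and uniformly.

(a) Two rows in the same copy are handled by induction. The support of a row in copy $u$ is a uniform $m$-subset of $J_u$, independent of the other copies. It meets a given row of another copy in at least $h$ columns with probability at most $\binom mh(m/d')^h\le m^{-h}$. It meets a given cloud in at least $h$ columns with probability at most $\binom mhD^{-h}\le m^{-h}$. There are $m^{O(R)}$ such events. If $h$ is a large enough absolute multiple of $R$, then (a) holds with probability at least $3/4$.

(b) For a uniform row $a$ of $M^{(r-1)}$, put $p=a/m$ and $p'=|a|/m-\mathbf 1/d'$. Let $B=\E[pp^T+p'p'^T]$. Both vectors are orthogonal to $\mathbf 1$ and have squared norm at most $1/m$. So $B\mathbf 1=0$ and $\operatorname{tr}B\le2/m$. Since all columns have equally many nonzero entries, $\E|a|/m=\mathbf 1/d'$. Jensen's inequality then bounds each of $\E\ip pg^2$ and $\E\ip{p'}g^2$ by $\norm g_2^2/d'$. Hence $\norm B\le2/d'$.

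Let $B_u$ be $B$ moved to $J_u$ by the random bijection. By symmetry, $\E B_u$ is $\operatorname{tr}B/(d'-1)$ times the projection onto the mean-zero vectors on $J_u$. Each column lies in $D$ of the sets $J_u$, so $\norm{\sum_u\E B_u}\le4D/(md')$. The matrix Chernoff bound \cite[Theorem 5.1.1]{Tropp} states that independent positive semidefinite $k\times k$ matrices $Y_u$ of norm at most $\beta$ satisfy $\E\norm{\sum Y_u}\le(e-1)\norm{\sum\E Y_u}+\beta\ln k$. Therefore
\[\E\Big\|\sum_uB_u\Big\|\le\frac{7D}{md'}+\frac{2\ln d_r}{d'}.\]
The left side of (b) equals $|U|^{-1}g^T(\sum_uB_u)g$. Since $\norm g_2^2\le d_r=|U|d'/D$, it is at most $(d'/D)\norm{\sum_uB_u}$ for all $g$ at once. This bound has expectation at most $7/m+2\ln d_r/m^3\le C/m$, because $\ln d_r\le CR\ln m$ and $R\le m$. By Markov's inequality, (b) holds with probability at least $1/2$. So some choice satisfies both parts.
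\end{proof}

\begin{proof}[Proof of Lemma~\ref{searchlem}]
Every estimated quantity is the inner product of a known unit vector with the mean of a feature of norm at most one. The features are the indicator of $\Omega$, the basis vector of the user's column or cloud, and the vector $\phi(v)$ of her cloud. A user outside the relevant cell uses the zero vector. There are at most $8/(\xi\zeta)$ cells per round, and $|U|\le d$. By Lemma~\ref{bitlem}, the stated number of users makes all estimates accurate with probability at least $1-\xi$. Assume that they are.

\emph{Sizes.} We have $|H|\le4/\zeta'$, and $\nu(j)\le\zeta'$ outside $H$. For each cell, $|W|\le4/\zeta$, and $\mu(v)\le\zeta$ outside $W$. Each $F(u)$ is estimated within $(1+|W|)\zeta^2/5\le\zeta$. So $F(u)\ge2\zeta$ on $U'$. By Cauchy--Schwarz and Lemma~\ref{graph}(b),
\[2\zeta|U'|\le\Big\langle\sum_{u\in U'}\phi(u),\sum_{v\notin W}\mu(v)\phi(v)\Big\rangle\le\sqrt{|U'|+\zeta|U'|^2}\,\sqrt{2\zeta}.\]
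This gives $|U'|\le1/\zeta$. The cells are disjoint, and each one that is not discarded has mass at least $\xi/8$. So the next list has at most $8/(\xi\zeta)$ cells, and the server does not abort. The rows that extend one prefix of length $R$ have disjoint supports. Hence each column is in the support of at most $8/(\xi\zeta)$ rows of $\cT$.

\emph{No heavy row is lost.} Take a row whose support has $\nu$-mass more than $\xi$ outside $H$. We show by induction that its prefix of length $l$ is listed after round $l$, with a cell that omits at most $6hl/\zeta$ of the row's columns. This is clear for $l=0$.

In round $l$, Lemma~\ref{matrix}(a) shows that the clouds of $W$ contain at most $4h/\zeta$ columns of the row. Together with the columns already omitted, these number at most $6hR/\zeta$. Those outside $H$ have mass at most $6hR\zeta'/\zeta=\xi/2$. The rest of the row lies in the clouds of $\nb(u_l)$, so $\mu(\nb(u_l)\setminus W)\ge\xi/2$. The cell is therefore not discarded. Also $F(u_l)\ge\rho\xi/2=4\zeta$, so $u_l\in U'$. By Lemma~\ref{graph}(a), the new cell omits at most $|W|+2|U'|\le6/\zeta$ clouds of $\nb(u_l)$. They contain at most $6h/\zeta$ columns of the row, which completes the induction.
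\end{proof}

\begin{proof}[Proof of Lemma~\ref{lower}]
We use a hybrid argument of the kind introduced for parallel optimization in \cite{Nem}. Write $M=M_{m,R}$. Choose a uniform row $i$, with symbols $u_1,\dots,u_R$, and a uniform sign $s$. Under $P_{i,s}$, the index $j$ is uniform on the support of row $i$, and the record is $(x_j,s\delta M_{ij})$. Thus $y=\ip{sw_i}x$. Under $P^{(l)}$, the index $j$ is uniform on $J_{(u_1,\dots,u_l)}$, and the label is an independent uniform element of $\{\pm\delta\}$.

Let $\mathbb P_{i,s}$ be the law of the transcript under $P_{i,s}$. Define another law $\mathbb Q_i$ by drawing the messages of round $l$ independently from the laws $Q^\tau P^{(l)}$ of Lemma~\ref{info}. This law does not depend on $s$. Under it, the transcript $\tau$ before round $l$ depends on $i$ only through $u_1,\dots,u_{l-1}$. So, given these symbols and $\tau$, the row $i$ is uniform in a copy of $M^{(R-l+1)}$.

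For $|g|\le1$, write $g(x_j,\pm\delta)=g_0(j)\pm g_1(j)$ with $|g_0|,|g_1|\le1$. Then
\[P_{i,s}g-P^{(l)}g=\Big(\frac1m\sum_j|M_{ij}|g_0(j)-\frac1{|J_{(u_1,\dots,u_l)}|}\sum_{j\in J_{(u_1,\dots,u_l)}}g_0(j)\Big)+\frac sm\sum_jM_{ij}g_1(j).\]
By Lemma~\ref{matrix}(b), its conditional mean square is at most $C/m$. The chain rule and Lemma~\ref{info} now give
\[\E_{i,s}\,\KL(\mathbb Q_i\,\|\,\mathbb P_{i,s})\le CRN/m.\]

Suppose this is at most $1/32$. By Pinsker's inequality and the triangle inequality, there is an $i$ for which $\mathbb P_{i,+}$ and $\mathbb P_{i,-}$ are within $1/4$ in total variation. The two data distributions have the same law of $x$, and every predictor satisfies $\norm{\hat f-w_i}_P^2+\norm{\hat f+w_i}_P^2\ge2\delta^2$. So the mean squared error is at least $3\delta^2/4$ for one of the signs. The error then exceeds $0.8\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
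We use the space $X_A$ for the following matrices, the last two being block diagonal:
\[\text{(a) }A=M_{m,R};\qquad\text{(b) }A=\bigoplus_{k>R}\frac1kM_{2^k,R};\qquad\text{(c) }A=\bigoplus_{k\ge2}\frac1kM_{2^k,k}.\]
By Lemma~\ref{matrix}(a), condition \eqref{overlap} holds with $h=O(R)$ in (a), and with $h=O(1)$ in (b) and (c).

\emph{Lower bounds.} Apply \eqref{contains} and Lemma~\ref{lower}. In (a) we have $\delta=1/2$ and $d\le m^{CR}$. For large $m$ this gives $\epsilon^2n_R(1/4)\ge cm/R\ge\sqrt m\ge d^{c/R}$. In (b) and (c), use the block $k=\lfloor1/(4\alpha)\rfloor$, for which $\delta/2=1/(4k)\ge\alpha$. We get $N\ge c2^k/k$, for $R$ rounds in (b) and for up to $k$ rounds in (c).

\emph{Upper bounds: the search.} Let $\lambda$ be the least power of two that is at least $10/\alpha$. Take $\Lambda$ from Lemma~\ref{structure}, and put $\xi=\Lambda^{-10}$. Each user first rounds $x$ to a fixed finite $1/\lambda$-net of $B_E$. This changes each $\ip wx$ by at most $1/\lambda$. It also makes all feature maps measurable, with finite-dimensional span.

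Let $\nu=\E|x^\circ|/\Lambda$. A user obtains a sample from $\nu$ by choosing $j$ with probability $|x_j^\circ|/\Lambda$. In (a), run Algorithm~\ref{search} with parameter $\xi$. In (b) and (c), the rows of blocks $k\ge1/\xi$ already satisfy $\sum_j|A_{ij}|\nu(j)\le\xi$. On the remaining blocks, run the algorithm in parallel with parameter $\xi^2$, and take the union of the outputs. These blocks have depth less than $1/\xi$, and the logarithm of their size is $O(\xi^{-2})$. In all cases we obtain a $(\xi,S)$-cover $(H,\cT)$ with probability at least $1-\xi$, where $S$ is polynomial in $\Lambda$ and in the largest depth searched. The numbers of users and rounds are within the stated bounds. If the search aborts or exceeds these size bounds, output $\hat f=0$.

\emph{Upper bounds: the last round.} Suppose the search succeeds, and fix $w\in B_{X_A^*}$. Let $x'$ be $x^\circ$ with the coordinates in $H$ set to zero. Then
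\[\ip b{Ax^\circ}=\ip{(A^Tb)|_H}{x^\circ|_H}+\ip{b|_\cT}{(Ax')|_\cT}+r(x),\qquad r(x)=\sum_{i\notin\cT}b_i(Ax')_i.\]
We have $|r|\le\norm b_1\norm{x'}_1\le\Lambda^4$, and the cover property gives $\E|r|\le\Lambda^4\xi$. Hence $\norm r_P\le\Lambda^4\sqrt\xi\le1/\lambda$. Put
\[\varphi'(x)=\big(\varphi(x),\,x^\circ|_H,\,(Ax')|_\cT\big),\qquad\psi'=\big(\psi(w),\,(A^Tb)|_H,\,b|_\cT\big).\]
Then $\norm{\varphi'}_2\le(S+2)\Lambda$ and $\norm{\psi'}_2\le2\Lambda^8+(\sqrt S+1)\Lambda^3$. Counting the rounding error, $\norm{w-\ip{\psi'}{\varphi'}}_P\le8/\lambda$.

The map $\varphi'$ does not depend on $w$, and it is public once the search ends. Normalize it and run Algorithm~\ref{feat} on fresh users, with $\Gamma$ the product of the two norm bounds. By Lemma~\ref{featlem}, $C(\lambda\Gamma)^6\epsilon^{-2}$ users make the additional error at most $1/\lambda$. If the search fails, we still have $\norm{\hat f-f_P}_P\le2$. So the total error is at most $9/\lambda+2\sqrt\xi\le\alpha$.

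Every user sends one bit through Algorithm~\ref{bit}, so the protocol is $\epsilon$-LDP.
\end{proof}

\end{document}
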